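# ONE-STEP CONVERGENCE AND THE OPTIMAL ORDER OF NON-WHITENED ONE-UNIT FASTICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast a one-unit algorithm for linear Independent Component Analysis (ICA) can converge without whitening. Shen, Diepold and Hüper showed that the non-whitened FastICA map is locally quadratically convergent. We keep this map and compute its nonlinearity from the distribution of the current output. If the sources have lighter tails than a Poisson variable and are not all Gaussian, the map reaches a correct demixing vector exactly, in one step, from every start outside finitely many hyperplanes. If the sources only have moments of order $q>2$, every non-Gaussian source is extracted with local order $q-1$. A worst-case lower bound shows that this order and the Poisson threshold are both sharp. An inverse-free conjugate gradient (CG) version and a finite sample error bound are also given.

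***Index Terms***— Independent component analysis (ICA), non-whitening, FastICA, finite termination, order of convergence, conjugate gradient (CG) algorithm.

## 1. INTRODUCTION

Linear Independent Component Analysis (ICA) recovers independent sources from their linear mixtures. One-unit algorithms, of which FastICA is the best known, extract one source at a time from vector-valued statistics. They are therefore cheaper per step than methods which diagonalize cumulant tensors or Hessians of the log-characteristic function [1].

Shen, Diepold and Hüper [2] studied the one-unit problem without whitening. Their Theorem 1 gives local quadratic convergence of FastICA under a non-degeneracy condition. Their Theorem 2 states local $(m-1)$-step quadratic convergence of a CG algorithm for $m$ sources. Higher orders are known in special cases. FastICA is cubically convergent for symmetric sources and for the kurtosis [3, 4]. The iteration based on the $k$-th cumulant has order $k-1$, provided that this cumulant of the source is nonzero [5, 6], and [7] extends it to a class of decomposable contrasts. Nonlinearities have also been learned from the data to improve accuracy [8], while common fixed ones can have spurious attractors [9]. To our knowledge, finite termination has been obtained only for two sources, where an exact line search explores the whole search space [10], and the best attainable order has not been determined.

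In this work, a suitable choice of the nonlinearity turns local quadratic convergence into global convergence in one step, for light-tailed sources in any dimension (Theorem 1). For sources with $q$ moments we obtain order $q-1$, with no non-degeneracy condition beyond non-Gaussianity (Theorem 2). Both results are optimal in the worst case (Theorem 3).

Several of our tools have been used before. Reading off a hyperplane from the gradient of a product at one of its zeros is the idea of generalized PCA [11]. Exponentials at real or complex zeros of a characteristic function serve as annihilating functions in recent work on overcomplete ICA [12]. Functions with vanishing expected derivatives give higher-order insensitivity in causal inference [13], and the cumulant expansion of Section 3.2 goes back to [14]. No novelty is claimed for these devices themselves.

Section 2 fixes the notation and recalls two classical theorems. Section 3 develops the algorithms and the lower bound. Section 4 treats an example and the finite sample setting. Each statement is proved by the computation that precedes it.

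## 2. PRELIMINARIES

Let $m\ge2$ and
$$w=As,\tag{1}$$
where $A=[a_1,\dots,a_m]\in\mathbb R^{m\times m}$ is invertible. The sources $s_1,\dots,s_m$ are independent and *standardized*, i.e., of zero mean and unit variance. Put $C:=\mathbb E[ww^\top]=AA^\top$ and $\varphi(x):=(x^\top Cx)^{1/2}$. With $x\neq0$ we associate
$$u:=A^\top x/\varphi(x)\in S^{m-1},\qquad y:=x^\top w/\varphi(x)=u^\top s.\tag{2}$$
The $i$-th source is extracted by the nonzero multiples of $x_i^*:=A^{-\top}e_i=C^{-1}a_i$. We measure the error on the projective space $\mathbb{RP}^{m-1}$ by
$$d_i(x):=\|u_{-i}\|/|u_i|\in[0,\infty],\tag{3}$$
where $u_{-i}$ is $u$ without its $i$-th entry. This is the tangent of the angle between the lines $[x]$ and $[x_i^*]$ in the inner product given by $C$.

For a nonlinearity $g=G'$, the non-whitened FastICA map is
$$\Phi_g(x):=C^{-1}\mathbb E[g(y)w]-\mathbb E[g'(y)]\,x/\varphi(x).\tag{4}$$
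In source coordinates it reads
$$F:=A^\top\Phi_g(x)=\mathbb E[g(y)s]-\mathbb E[g'(y)]\,u.\tag{5}$$
In [2], $G$ is fixed, smooth and even, and is assumed to satisfy
$$\mathbb E[s_ig(s_i)]\ne\mathbb E[g'(s_i)].\tag{6}$$
Here $g$ may depend on the law of $y$, which is observable. We write $\mathrm j$ for the imaginary unit.

**Definition 1** *A one-unit rule is any map which assigns a point of $\mathbb{RP}^{m-1}$ to the following data: $x$, $C$, and the functions $\omega\mapsto\mathbb E[e^{\mathrm j\omega y}]$ and $\omega\mapsto\mathbb E[we^{\mathrm j\omega y}]$ on $\mathbb R$.*

By uniqueness of Fourier transforms, these data determine all expectations of the form $\mathbb E[g(y)]$ and $\mathbb E[g(y)w]$. Hence one step of (4), with $g$ fixed or adapted to $y$, is a one-unit rule. So is one step of the cumulant iterations of [5, 6]. Wherever a step constructed below is undefined, we leave $x$ unchanged.

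We use two classical results on a standardized variable $s$.

* **Marcinkiewicz' theorem** [15, Ch. 7]. If the characteristic function of $s$ equals $e^{P}$ near the origin, with $P$ a polynomial, then $s$ is Gaussian. (A characteristic function which agrees with an entire function near the origin agrees with it everywhere.)
* **Ostrovskii's theorem** [16], see also [17]. If $M(\zeta)=\mathbb E[e^{\zeta s}]$ is entire and has no zeros, and $\log^+\log\max_{|\zeta|=R}|M(\zeta)|=o(R)$, then $s$ is Gaussian.

We call $s$ *light-tailed* if
$$\mathbb E\big[\exp(\lambda|s|\log(1+|s|))\big]<\infty\quad\text{for all }\lambda>0.\tag{7}$$
Bounded variables, finite Gaussian mixtures and generalized Gaussians with exponent greater than one are light-tailed. For a Poisson variable, the expectation is finite only for small $\lambda$.

For $t>0$ we have $Rt-\lambda t\log(1+t)\le\lambda t\log(e^{R/\lambda}/t)\le\lambda e^{R/\lambda}$. Thus (7) gives $\log\mathbb E[e^{R|s|}]\le\lambda e^{R/\lambda}+\mathrm{const}(\lambda)$ for every $\lambda$, which implies Ostrovskii's growth condition. We obtain

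**Lemma 1** *The moment generating function of a light-tailed source is entire. It has a complex zero unless the source is Gaussian.*

## 3. OPTIMAL NON-WHITENED ONE-UNIT LINEAR ICA ALGORITHMS

We construct two nonlinearities, show that they are optimal, and then remove the inverse of $C$. As in the theorems of [2], expectations are exact throughout this section.

### 3.1. A FastICA Algorithm That Converges in One Step

Let $M_l(\zeta):=\mathbb E[e^{\zeta s_l}]$.

**Assumption 1** *The functions $M_1,\dots,M_m$ are finite on $\mathbb C$, hence entire, and at least one of them has a zero.*

By Lemma 1, this holds whenever the sources are light-tailed and not all Gaussian. Let $\rho_l\in(0,\infty]$ be the least modulus of a zero of $M_l$. Let $N_l(t)$ be the number of its zeros in $|\zeta|<t$, counted with multiplicity. By independence,
$$M_x(\zeta):=\mathbb E[e^{\zeta y}]=\prod_{l=1}^mM_l(u_l\zeta).\tag{8}$$
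For any $R>0$ such that $M_x$ has no zero on $|\zeta|=R$, define
$$g(t):=\frac1{2\pi\mathrm j}\oint_{|\zeta|=R}\frac{e^{\zeta t}}{M_x(\zeta)}\,d\zeta,\qquad t\in\mathbb R.\tag{9}$$
This function is smooth. It is real because $M_x(\bar\zeta)=\overline{M_x(\zeta)}$. All exponential moments are finite, so expectations may be taken under the integral. In particular,
$$\mathbb E[g'(y)]=\frac1{2\pi\mathrm j}\oint\zeta\,d\zeta=0.$$
Independence also gives $\mathbb E[s_le^{\zeta y}]/M_x(\zeta)=M_l'(u_l\zeta)/M_l(u_l\zeta)$. Applying the argument principle to $\zeta\mapsto M_l(u_l\zeta)$, we evaluate (5) exactly:
$$F_l=\frac1{2\pi\mathrm j}\oint_{|\zeta|=R}\frac{M_l'(u_l\zeta)}{M_l(u_l\zeta)}\,d\zeta=\begin{cases}N_l(R|u_l|)/u_l,&u_l\ne0,\\0,&u_l=0.\end{cases}\tag{10}$$

Now choose $R$ so that the circle encloses the zeros of $M_x$ of least modulus and no others. This choice depends only on the law of $y$. With the convention $1/\infty=0$, set
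$$\mathcal B_i:=\{x\in\mathbb R^m : |a_i^\top x|/\rho_i>|a_l^\top x|/\rho_l\ \text{ for all }l\ne i\}.\tag{11}$$
The least modulus of a zero of the $l$-th factor in (8) is $\rho_l/|u_l|$. For $x\in\mathcal B_i$, only the $i$-th factor therefore vanishes inside the circle. By (10), $F$ is then a nonzero multiple of $e_i$.

If $x$ lies in no $\mathcal B_i$, the maximum of $|a_l^\top x|/\rho_l$ is attained at two indices $i\ne l$. By Assumption 1 we may take $\rho_i<\infty$. Then $x$ is orthogonal to one of the two nonzero vectors $a_i/\rho_i\pm a_l/\rho_l$. This proves

**Theorem 1** *Let Assumption 1 hold, as it does for light-tailed sources which are not all Gaussian. With the nonlinearity (9) and the above choice of $R$, the non-whitened FastICA map satisfies*
$$[\Phi_g(x)]=[x_i^*]\qquad\text{for every }x\in\mathcal B_i.$$
*The cones $\mathcal B_1,\dots,\mathcal B_m$ contain every point outside a union of at most $m(m-1)$ hyperplanes.*

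**Remark 1** For $x$ outside countably many hyperplanes, all $u_l$ are nonzero and no two factors in (8) share a zero. Replacing the contour by small circles around one zero and its conjugate then extracts the source to which that zero belongs. Hence all sources with $\rho_l<\infty$ are obtained from a single output $y$, without deflation. Moreover, (10) does not use the invertibility of $A$. So $\mathbb E[g(y)w]$ is still an exact multiple of $a_i$ when there are more sources than sensors. This includes additive Gaussian noise of unknown covariance.

**Remark 2** Laplace, logistic and gamma sources violate Assumption 1, but the same output $y$ still determines $x_i^*$ as a limit. Suppose only that each $M_l$ is finite near $0$, and let $\rho_l$ be the radius of convergence of $M_l'/M_l=\sum_kb_{lk}\zeta^k$. The observable function $\mathbb E[we^{\zeta y}]/M_x(\zeta)$ has Taylor coefficients $c_k=\sum_lb_{lk}u_l^ka_l$. For $x\in\mathcal B_i$, the Cauchy–Hadamard formula gives $\limsup\|c_k\|^{1/k}=|u_i|/\rho_i$. Along any subsequence attaining this limit, the terms with $l\neq i$ are exponentially smaller than $c_k$. Hence $[C^{-1}c_k]\to[x_i^*]$ along it.

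### 3.2. A FastICA Algorithm of Order $q-1$

Heavy-tailed sources have no moment generating function. In this subsection we only require

**Assumption 2** *There are real numbers $q>2$ and $B$ with $\mathbb E|s_l|^q\le B$ for all $l$.*

Write $q-1=p+\beta$ with an integer $p\ge1$ and $0<\beta\le1$. Fix $x$, and let $g$ be any $p$ times continuously differentiable function with
$$|g^{(p)}(t)-g^{(p)}(t')|\le H|t-t'|^\beta,\qquad\mathbb E[g^{(k)}(y)]=0\quad(2\le k\le p).\tag{12}$$
Then $g^{(k)}(t)=O(1+|t|^{q-1-k})$ for $k\le p$, which justifies the expectations and differentiations below.

Fix $l$ and put $\psi(t):=\mathbb E[g(u_lt+y-u_ls_l)]$. The function $\psi^{(p)}$ is $\beta$-Hölder with constant $H|u_l|^{q-1}$, and $\mathbb E[\psi^{(k)}(s_l)]=u_l^k\,\mathbb E[g^{(k)}(y)]$. Let $\mu_k$ and $\kappa_k$ be the moments and cumulants of $s_l$. Since $\kappa_2=1$, (5) and (12) give
$$F_l=\mathbb E[s_l\psi(s_l)]-\sum_{k=1}^p\frac{\kappa_{k+1}}{k!}\,\mathbb E[\psi^{(k)}(s_l)].\tag{13}$$
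The right-hand side vanishes when $\psi$ is replaced by $t^r$ with $0\le r\le p$. This is the moment–cumulant recursion $\mu_{r+1}=\sum_{k=1}^r\binom rk\kappa_{k+1}\mu_{r-k}$.

We may therefore subtract from $\psi$ its Taylor polynomial of degree $p$ at $0$. For $0\le k\le p$, the $k$-th derivative of the remainder is at most $H|u_l|^{q-1}|t|^{q-1-k}$ in modulus. All moments and cumulants which then occur have order at most $q$. Hence
$$|F_l|\le KH|u_l|^{q-1},\tag{14}$$
where $K\ge1$ depends only on $q$ and $B$.

Put $d:=d_i(x)$ and $\alpha:=u^\top F=\mathbb E[yg(y)]-\mathbb E[g'(y)]$. From (14),
$$\|F_{-i}\|\le KH\|u_{-i}\|^{q-1}\le KHd^{q-1},\qquad|F_i|\ge|u_iF_i|\ge|\alpha|-KHd^q.$$
Taking the quotient, we get

**Lemma 2** *Let Assumption 2 and (12) hold. If $\alpha\ne0$ and $KHd_i(x)^q\le|\alpha|/2$, then $\Phi_g(x)\neq0$ and*
$$d_i(\Phi_g(x))\le\frac{2KH}{|\alpha|}\,d_i(x)^{q-1}.$$

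For $q=3$ the second condition in (12) is empty. For a fixed odd $g$ with Lipschitz derivative, (6) keeps $\alpha$ away from zero near $[x_i^*]$. Lemma 2 then yields the quadratic convergence in [2, Theorem 1].

It remains to achieve (12) and $\alpha\neq0$ for every $q$ and every non-Gaussian source. For a standardized variable $y$, put $\chi_y(\omega):=\mathbb E[e^{\mathrm j\omega y}]$. On $[-1,1]$ we have $|\chi_y(\omega)-1|\le\omega^2/2\le1/2$, so we may define
$$\ell_y(\omega):=\frac{\mathbb E[ye^{\mathrm j\omega y}]}{\chi_y(\omega)}=-\mathrm j\,(\log\chi_y)'(\omega).\tag{15}$$
Let $f_y$ be $\ell_y$ minus its orthogonal projection, in complex $L^2[-1,1]$, onto the polynomials of degree at most $p$. Let $\gamma(y):=\|f_y\|_{L^2}$. Then $\gamma(y)=\gamma(-y)\le2\sqrt2$. By Marcinkiewicz' theorem, $\gamma(y)>0$ unless $y$ is Gaussian. When $\gamma(y)>0$, define
$$g(t):=\frac1{\gamma(y)}\operatorname{Re}\int_{-1}^1\frac{e^{\mathrm j\omega t}\,\overline{f_y(\omega)}}{\chi_y(\omega)}\,d\omega.\tag{16}$$
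By the Cauchy–Schwarz inequality, $g$ and all its derivatives are bounded by $2\sqrt2$. So the first condition in (12) holds with $H=6$. Since $f_y$ is orthogonal to $1,\omega,\dots,\omega^p$, we also have
$$\mathbb E[g^{(k)}(y)]=0\quad(0\le k\le p),\qquad\alpha=\frac{\operatorname{Re}\langle\ell_y,f_y\rangle}{\gamma(y)}=\gamma(y).$$

Next, let $y$ and $y'$ be standardized, with $\Delta^2:=\mathbb E[(y-y')^2]$. The numerators in (15) are bounded by $1$ and differ by at most $2\Delta$. The denominators differ by at most $\Delta$. Hence $|\ell_y-\ell_{y'}|\le8\Delta$ on $[-1,1]$, and
$$|\gamma(y)-\gamma(y')|\le12\Delta.\tag{17}$$
For $y=u^\top s$ and $y'=\operatorname{sign}(u_i)s_i$, we have $\Delta^2=2(1-|u_i|)\le d^2$.

Suppose that $d\le\gamma(s_i)/(24K)$. Then $\alpha\ge\gamma(s_i)/2$ by (17). Also $d\le1$, so $6Kd^q\le\gamma(s_i)/4\le\alpha/2$. Lemma 2 now gives

**Theorem 2** *Let Assumption 2 hold and let $s_i$ be any non-Gaussian source. Put $L:=24K/\gamma(s_i)$. With the nonlinearity (16),*
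$$d_i(\Phi_g(x))\le L\,d_i(x)^{q-1}\qquad\text{whenever }d_i(x)\le1/L.\tag{18}$$
*Thus the non-whitened FastICA algorithm, with $g$ recomputed at each step, converges locally to $[x_i^*]$ with order at least $q-1$. The constant $L$ depends neither on $m$ nor on $A$.*

### 3.3. Optimality

Let $\Psi(t)=t^q$ with $q>2$, or let $\Psi(t)=\exp(t\,h(t))$ with $h$ positive, continuous and nondecreasing on $[0,\infty)$. Denote by $\mathcal K$ the set of standardized laws with $\mathbb E[\Psi(|s|)]\le B$. Denote by $\mathcal K_\eta$ the subset of laws at Lévy distance at least $\eta>0$ from the standard Gaussian. The best error that can be guaranteed after one step is
$$e(\varepsilon):=\inf_{\text{one-unit rules}}\ \sup\ d_1(\text{output of the rule at }x).\tag{19}$$
The supremum is over all models (1) with the law of $s_1$ in $\mathcal K_\eta$ and the other laws in $\mathcal K$, and over all $x$ with $d_1(x)\le\varepsilon$.

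*Upper bounds.* Since $\Psi(t)/t^2\to\infty$, both $\mathcal K$ and $\mathcal K_\eta$ are weakly compact.

Let $\Psi(t)=t^q$. Weakly convergent standardized laws with a standardized limit can be coupled so as to converge in $L^2$. By (17), $\gamma$ is therefore continuous on $\mathcal K$, and it has a positive minimum on $\mathcal K_\eta$. So (18) holds with a single constant for the whole class.

Now let $h(t)/\log t\to\infty$. All laws in $\mathcal K$ are light-tailed. By uniform integrability, weak convergence in $\mathcal K$ implies locally uniform convergence of the moment generating functions. By Hurwitz' theorem, the least modulus $\rho$ of a zero is a continuous map $\mathcal K\to(0,\infty]$. It has a minimum $\rho_->0$ on $\mathcal K$ and, by Lemma 1, a maximum $\rho_+<\infty$ on $\mathcal K_\eta$. If $d_1(x)<\rho_-/\rho_+$, then $x\in\mathcal B_1$, and the step of Theorem 1 is exact.

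*Lower bounds.* We construct models which have different demixing vectors but give the same data in Definition 1. Let $0<\varepsilon\le1/2$ and $\varepsilon\le\tau\le2\varepsilon$. Put $u_1:=(1+\tau^2)^{-1/2}$, $u_2:=\tau u_1$ and $c:=u_1^2/2\in[1/4,1/2]$, and let
$$\begin{aligned}\lambda_1&:=c(1+\tau\varepsilon),&\lambda_1'&:=c(1-\tau\varepsilon)/\varepsilon^2,\\ \lambda_2&:=c\tau(\tau-\varepsilon),&\lambda_2'&:=c\tau(\tau+\varepsilon)/\varepsilon^2.\end{aligned}\tag{20}$$
Write $Z(\lambda)$ for the difference of two independent Poisson variables of mean $\lambda/2$. Its log-characteristic function is $\lambda(\cos\omega-1)$. With all terms independent, set
$$z_l:=Z(\lambda_l)+\varepsilon Z(\lambda_l'),\qquad s_l:=z_l/u_l\qquad(l=1,2).$$
These sources are standardized, because $\lambda_l+\varepsilon^2\lambda_l'=u_l^2$. Let $s_3,\dots,s_m$ be independent symmetric signs. Put $w_l:=s_l$ for $l\ge3$, and
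$$(w_1,w_2):=(u_1s_1+u_2s_2,\ -u_2s_1+u_1s_2)=z_1\,(1,-\tau)+z_2\,(1,1/\tau).$$
Then $C=I_m$, and $x_1^*$ is proportional to $(1,-\tau,0,\dots,0)^\top$. At $x=e_1$ we have $y=z_1+z_2$ and $d_1(x)=\tau$.

From (20),
$$\lambda_1(1,-\tau)+\lambda_2(1,1/\tau)=\tfrac12(1,-\varepsilon),\qquad\lambda_1'(1,-\tau)+\lambda_2'(1,1/\tau)=\tfrac1{2\varepsilon^2}(1,\varepsilon).$$
The first components show that $y$ has the law of $Z(1/2)+\varepsilon Z(1/(2\varepsilon^2))$. Moreover, $\mathbb E[z_le^{\mathrm j\omega y}]/\chi_y(\omega)=\mathrm j(\lambda_l\sin\omega+\varepsilon\lambda_l'\sin\varepsilon\omega)$, so that
$$\frac{\mathbb E[(w_1,w_2)e^{\mathrm j\omega y}]}{\chi_y(\omega)}=\frac{\mathrm j\sin\omega}2\,(1,-\varepsilon)+\frac{\mathrm j\sin\varepsilon\omega}{2\varepsilon}\,(1,\varepsilon).\tag{21}$$
The other components of $\mathbb E[we^{\mathrm j\omega y}]$ vanish. Thus the data do not depend on $\tau$.

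Every rule consequently gives the same output for the two models with parameter values $\varepsilon$ and $\tau$. Their demixing lines enclose the angle $\arctan\tau-\arctan\varepsilon\ge(\tau-\varepsilon)/2$. The output misses one of them by at least half of this angle. Provided that both models belong to the class,
$$e(2\varepsilon)\ge(\tau-\varepsilon)/4.\tag{22}$$

We check membership when $\Psi(t)=t^q$ and when $h(t)=o(\log t)$. The signs only require $B\ge\Psi(1)$.

For $s_1$, the inequality $\cosh\varepsilon t-1\le\varepsilon^2(\cosh t-1)$ gives $\mathbb E[e^{tz_1}]\le\exp(\cosh t-1)$. Chernoff's bound then yields $\mathbb P(|z_1|\ge t)\le2e^{t-t\log t}$ for $t\ge1$. As $|s_1|\le\sqrt2|z_1|$, the expectation $\mathbb E[\Psi(|s_1|)]$ is bounded uniformly in $\varepsilon$ and $\tau$. The fourth cumulant of $s_1$ is at least $\lambda_1\ge1/4$, and $s_1^4$ is uniformly integrable. So these laws stay at Lévy distance at least some absolute $\eta_0>0$ from the Gaussian.

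For $s_2$, note that $u_2\ge\varepsilon/\sqrt2$, $\lambda_2\le\varepsilon(\tau-\varepsilon)$ and $\lambda_2'\le3$. Hence $|s_2|$ is stochastically dominated by $\sqrt2(P/\varepsilon+P')$, where $P$ and $P'$ are independent Poisson variables of means $\lambda_2$ and $3$. In the model with $\tau=\varepsilon$ we have $P=0$. For the other model we choose $\tau$ as follows.

* If $\Psi(t)=t^q$, take $\tau=\varepsilon+\varepsilon^{q-1}$. Then $\lambda_2\le\varepsilon^q\le1$, and $\mathbb E[(P/\varepsilon)^q]\le\sum_{k\ge1}k^q/k!$.
* If $h(t)=o(\log t)$, then $\Psi$ of any multiple of a Poisson variable is integrable. Realize $P$ as a Poisson process at time $\lambda_2$ and let $\tau\downarrow\varepsilon$. By dominated convergence, some $\tau>\varepsilon$ gives $\mathbb E[\Psi(|s_2|)]\le1+\mathbb E[\Psi(\sqrt2P')]$.

In both cases the bound is independent of $\varepsilon$, so (22) applies. Altogether we have shown

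**Theorem 3** *There are $\eta_0>0$ and $B_0=B_0(\Psi)$ such that the following holds for $0<\eta\le\eta_0$, $B\ge B_0$, all $m\ge2$ and all sufficiently small $\varepsilon>0$.*

1. *If $\Psi(t)=t^q$, then $\frac14(\varepsilon/2)^{q-1}\le e(\varepsilon)\le L'\varepsilon^{q-1}$, where $L'=L'(q,B,\eta)$.*
2. *If $h(t)/\log t\to0$, then $e(\varepsilon)>0$.*
3. *If $h(t)/\log t\to\infty$, then $e(\varepsilon)=0$.*

*The upper bounds in cases 1 and 3 are attained by the map (4), with the nonlinearities (16) and (9), respectively.*

**Remark 3** The lower bounds concern the worst case of a single step, and particular sources may allow more (see Remark 2). They do not apply to methods which use Hessians, line searches or data from earlier iterates. The borderline case $h(t)\asymp\log t$ is not decided here.

### 3.4. A Conjugate Gradient Algorithm

The CG algorithm of [2] was designed to avoid the inverse of $C$ in (4). We can avoid it with the same cycle length.

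Both (9) and (16) satisfy $\mathbb E[g'(y)]=0$. Hence $\Phi_g(x)=C^{-1}b$ with $b:=\mathbb E[g(y)w]$. The quantity $b^\top x/\varphi(x)=\mathbb E[yg(y)]$ is positive, being the number of enclosed zeros for (9) and $\gamma(y)$ for (16). By Lagrange's rule, the minimizer of $v^\top Cv$ on the hyperplane $b^\top v=b^\top x$ is then a positive multiple of $\Phi_g(x)$.

**Algorithm 1** *An inverse-free one-unit linear ICA algorithm*

**Step 1:** Choose $x\in S^{m-1}$.

**Step 2:** Form $g$ by (9) or (16). Compute $b=\mathbb E[g(y)w]$, and let $\Pi=I_m-bb^\top/\|b\|^2$.

**Step 3:** Set $v=x$ and $\xi=r=-\Pi Cv$. While $r\ne0$:

(i) Set $t=\|r\|^2/(\xi^\top C\xi)$ and $v\leftarrow v+t\xi$;

(ii) Set $r^+=r-t\,\Pi C\xi$;

(iii) Set $\xi\leftarrow r^++(\|r^+\|^2/\|r\|^2)\,\xi$ and $r\leftarrow r^+$.

**Step 4:** Set $x\leftarrow v/\|v\|$. Return to Step 2 if another cycle is wanted.

The matrix $C$ enters only through products $C\xi=\mathbb E[(\xi^\top w)w]$, so no $m\times m$ matrix needs to be formed. Step 3 is the linear CG method for a strictly convex quadratic in $m-1$ variables. In exact arithmetic it reaches the minimizer in at most $m-1$ steps [18]. Therefore

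**Corollary 1** *Under Assumption 1, Algorithm 1 with (9) reaches $[x_i^*]$ from every $x\in\mathcal B_i$ after at most $m-1$ CG steps in total. Under Assumption 2, Algorithm 1 with (16) is locally $(m-1)$-step convergent of order at least $q-1$ at every non-Gaussian source.*

## 4. AN EXAMPLE AND THE FINITE SAMPLE SETTING

The experiments in [2] use uniformly distributed sources, a case which we can solve in closed form. Here $M_l(\zeta)=\sinh(\sqrt3\zeta)/(\sqrt3\zeta)$, and $\mathcal B_i$ is the set where $|u_i|$ is strictly largest. The contour encloses two simple zeros $\pm\mathrm j\omega_0$, where $\omega_0=\pi/(\sqrt3|u_i|)$ is the first positive zero of $\mathbb E[\cos\omega y]$. By the residue theorem, (9) is a multiple of $\sin\omega_0t$. So one FastICA step with the smooth even contrast $G(t)=\cos\omega_0t$ extracts the dominant source exactly.

With finitely many samples, only linear convergence of FastICA was observed in [2]. We now bound the error of a single empirical step. Let Assumption 1 hold, and let $\hat{\mathbb E}$ be the mean over $n$ independent samples. Fix $x\in\mathcal B_i$ and consider
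$$\hat x_R:=\hat{\mathbb E}[ww^\top]^{-1}\,\frac1{2\pi\mathrm j}\oint_{|\zeta|=R}\frac{\hat{\mathbb E}[we^{\zeta x^\top w}]}{\hat{\mathbb E}[e^{\zeta x^\top w}]}\,d\zeta.\tag{23}$$
Rescaling $x$ amounts to rescaling $R$, so we may assume $\varphi(x)=1$.

Fix $R_0,\delta>0$ and $0<\theta<1$. Call $R\le R_0$ *admissible* if $|M_x|\ge\delta$ on $|\zeta|=R$, and the $i$-th factor in (8), but no other, has a zero inside this circle. The radius of Theorem 1 is admissible for suitable $R_0$ and $\delta$. Put
$$\Gamma:=\max_l\mathbb E\big[(1+s_l^4)e^{4R_0|y|}\big].$$
Below, $K_1,K_2,K_3$ depend only on $R_0,\delta,\theta$ and $\Gamma$.

Let $D(\zeta):=(\hat{\mathbb E}-\mathbb E)[(1,s)e^{\zeta y}]\in\mathbb C^{m+1}$. On $|\zeta|=2R_0$ we have $\mathbb E\|D(\zeta)\|^2\le(m+1)\Gamma/n$. By Cauchy's formula, $D^*:=\sup_{|\zeta|\le R_0}\|D(\zeta)\|$ is at most twice the mean of $\|D\|$ over that circle. Hence $\mathbb E[D^*]\le2\sqrt{(m+1)\Gamma/n}$.

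For $\hat S:=\hat{\mathbb E}[ss^\top]$ we have $\mathbb E\|(\hat S-I_m)e_i\|^2\le m\Gamma/n$. We also use Oliveira's theorem [19]: if $\mathbb E[ss^\top]=I_m$ and $\mathbb E[(\xi^\top s)^4]\le\nu^2$ for all unit vectors $\xi$, then with probability at least $1-\theta'$ the least eigenvalue of $\hat S$ is at least $1-c_0\nu\sqrt{(m+2\log(2/\theta'))/n}$, where $c_0$ is absolute. By independence we may take $\nu^2=\max(3,\Gamma)$.

Combining these bounds with Markov's inequality, we find that for $n\ge K_1m$, with probability at least $1-\theta$,
$$D^*+\|(\hat S-I_m)e_i\|\le K_2\sqrt{m/n}\le\delta/2,\qquad\|\hat S^{-1}\|\le2.\tag{24}$$

Suppose that (24) holds and that $R$ is admissible. Let $\hat F:=(2\pi\mathrm j)^{-1}\oint_{|\zeta|=R}\hat{\mathbb E}[se^{\zeta y}]/\hat{\mathbb E}[e^{\zeta y}]\,d\zeta$, so that $A^\top\hat x_R=\hat S^{-1}\hat F$. On the contour, the empirical denominator has modulus at least $\delta/2$, and $\|\mathbb E[se^{\zeta y}]\|\le\sqrt\Gamma$ by Bessel's inequality. Therefore
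$$\|\hat F-F\|\le R_0\big(2/\delta+2\sqrt\Gamma/\delta^2\big)D^*.$$
By (10), $F=F_ie_i$ with $|F_i|\ge1$. It follows that
$$\|A^\top\hat x_R-F\|=\big\|\hat S^{-1}\big(\hat F-F-F_i(\hat S-I_m)e_i\big)\big\|\le K_3|F_i|\sqrt{m/n}.$$
Once $K_3\sqrt{m/n}\le1/2$, this gives $d_i(\hat x_R)\le2K_3\sqrt{m/n}$. We have proved

**Theorem 4** *Let Assumption 1 hold and let $x\in\mathcal B_i$ with $\varphi(x)=1$. There is $K^*=K^*(R_0,\delta,\theta,\Gamma)$ such that, for $n\ge K^*m$, with probability at least $1-\theta$,*
$$d_i(\hat x_R)\le K^*\sqrt{m/n}\qquad\text{for all admissible }R\text{ simultaneously}.$$

**Remark 4** The bound has no term for the initial error $d_i(x)$ and does not involve the conditioning of $A$. Being uniform in $R$, it covers any admissible radius chosen from the data. However, $K^*$ deteriorates near the boundary of $\mathcal B_i$, and also when $u$ is spread over many sources, since $R>\rho_i/|u_i|$. We do not claim sample efficiency from a random start in high dimension.
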